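# EQUALITY IN LAW IS ENOUGH: SHORT PROOFS FOR IDENTIFIABILITY AND SEMANTIC PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature-selective encryption hides one block of a learned representation and sends the other in the clear. Anonymous (2026) showed that the data distribution does not determine how much the clear block reveals: models with one prior and one data distribution realise every leakage in $[0,\infty)$. We prove this theorem in full, with a more elementary evaluation of the leakage. We keep the known rotation construction and read the leakage off the definition of mutual information, where two terms with the same law cancel. We also show that, if the decoder may be discontinuous on a null set, one addition modulo one replaces the whole Gaussian construction. Finally, a single symmetric argument proves both companion results on learning from pairs.

## 1 INTRODUCTION

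A transmitter can save key material by encrypting only the sensitive features of its data. In the joint source-channel-encryption coding scheme of Anonymous (2026), which we call the source paper, an encoder produces a private and a public latent block, and only the former is encrypted. Secrecy then depends on the leakage, i.e., the mutual information between the true private factors and the public block.

Independence of the latent components does not control this quantity. Hyvärinen & Pajunen (1999) observed that measure-preserving maps of the latent space give spurious solutions of nonlinear independent component analysis. Locatello et al. (2019) built such maps by making the factors Gaussian, applying an orthogonal matrix and transforming back; see also Gresele et al. (2021, Definition 2.5). The source paper uses a rotation by $\theta$ and finds the leakage $-\log\cos\theta$ from the mutual information formula for a Gaussian pair. This is its Theorem 1, and we know of no other proof of it.

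Pairs of observations remove the ambiguity (Locatello et al., 2020). The shared block of a pair is identified under differentiability assumptions by von Kügelgen et al. (2021) and Lyu et al. (2022). For independent factors, it is also the Gács–Körner common part of the pair (Kleinman et al., 2023, Proposition 3.1, following Wolf & Wullschleger, 2004). The source paper proves its own versions, Theorem 2 and Proposition 1, by comparing supports of conditional distributions.

Our main observation is that these results follow directly from equalities in law that are already at hand. The statements are due to the source paper, and our contributions concern their proofs:

1. We prove Theorem 1 at full strength without reducing to a pair of components, computing a correlation, or using any formula for Gaussian entropy or mutual information.
2. We give a construction with no Gaussians in which the density ratio defining the leakage is constant (Theorem 1′). It does not give a globally smooth decoder.
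3. We prove Theorem 2 and Proposition 1 together, by applying one known fact about conditional independence in both directions.

## 2 LEAKAGE IN LEARNED REPRESENTATIONS

In this section we fix the model and state the results, first for single observations and then for pairs. The numbering matches the source paper. Proofs are in Appendix A.1.

### 2.1 General Model

The true factors $\mathbf s=(\mathbf s_{\mathbb P},\mathbf s_{\mathbb C})$ consist of $d_1\ge1$ private components followed by $d_2\ge1$ public ones, with $d=d_1+d_2$. Thus $s_1$ is private and $s_d$ is public. Their density is $p=\prod_i p_i$, where $p_i$ is continuous and positive on an open interval and zero elsewhere. Let $\mathbb S$ be the product of these intervals. We observe $\mathbf u=g^*(\mathbf s)$, where $g^*:\mathbb S\to\mathbb U$ is a diffeomorphism.

For continuous densities, "smooth" means $C^1$. If the densities are $C^{r-1}$, where $1\le r\le\infty$, it may be read as $C^r$ throughout. The source paper leaves the order unspecified, and Appendix A.2 shows that Theorem 1 is false with any higher order. Logarithms are natural.

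**Definition 1** *A model $(\hat p,\hat g)$ is admissible if $\hat p$ is a product density on a set $\hat{\mathcal Z}\subseteq\mathbb R^d$ and $\hat g:\hat{\mathcal Z}\to\mathbb U$ is a smooth bijection that carries $\hat p$ to the law of $\mathbf u$. Its latent layer is $\mathbf z=(\mathbf z_{\mathbb P},\mathbf z_{\mathbb C})=\hat g^{-1}(\mathbf u)$, and its leakage is $I(\mathbf s_{\mathbb P};\mathbf z_{\mathbb C})$.*

For variables with a joint density,

$$I(\mathbf x;\mathbf y)=\mathbb E\log\frac{p(\mathbf y\mid\mathbf x)}{p(\mathbf y)}.\tag{1}$$

Invertibly recoding either argument leaves mutual information unchanged. Theorem 1 needs nothing else from information theory.

### 2.2 Unsupervised Representation Learning

**Theorem 1** *There are admissible models $(p,\hat g_\theta)$, $\theta\in[0,\pi/2]$, all with the true prior and the true data distribution, whose latent layers $\mathbf z^\theta$ satisfy the following.*

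1. *For all $\theta$, $\mathbf z^\theta\overset d=\mathbf s$, and hence $I(\mathbf z^\theta_{\mathbb P};\mathbf z^\theta_{\mathbb C})=0$.*
2. *For $\theta<\pi/2$, $I(\mathbf s_{\mathbb P};\mathbf z^\theta_{\mathbb C})=-\log\cos\theta$, so every leakage in $[0,\infty)$ occurs.*
3. *At $\theta=\pi/2$, the public component $z_d^\theta$ is an invertible function of the private factor $s_1$.*

The data distribution therefore places no bound on the leakage. Gaussians enter the proof only to make the decoder smooth, as the next statement shows.

**Theorem 1′** *Suppose only that the $s_i$ are independent with continuous distribution functions. Then Theorem 1 holds with "smooth bijection" replaced by "measurable bijection between sets of probability one".*

### 2.3 Weakly Supervised Representation Learning

A data pair is $\mathbf u=g^*(\mathbf s_{\mathbb P},\mathbf s_{\mathbb C})$, $\mathbf u'=g^*(\mathbf s'_{\mathbb P},\mathbf s_{\mathbb C})$, where $\mathbf s_{\mathbb P}$ and $\mathbf s'_{\mathbb P}$ are independent and identically distributed given $\mathbf s_{\mathbb C}$. A *pair model* generates pairs by the same rule from its own prior $\hat p$, decoder $\hat g$ and partition $\mathbf z=(\mathbf z_{\mathbb P},\mathbf z_{\mathbb C})$. We require only that $\hat g$ be a bijection, measurable in both directions.

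The *admissible* pair models of the source paper are a special case. They have a factorised prior with product support $\hat{\mathcal Z}$, a smooth decoder and $d_2$ public components.

**Theorem 2** *If a pair model with a factorised prior reproduces the law of $(\mathbf u,\mathbf u')$, then*

$$I(\mathbf s_{\mathbb P};\mathbf z_{\mathbb C})=I(\mathbf s_{\mathbb C};\mathbf z_{\mathbb P})=0.$$

*Moreover, $\mathbf z_{\mathbb C}=f(\mathbf s_{\mathbb C})$ almost surely, with $f$ injective on a set of probability one. For admissible pair models, $f$ can be chosen injective everywhere.*

**Proposition 1** *Allow dependent components in both $p$ and $\hat p$. Every encoder for which $\mathbf s_{\mathbb C}$ is a function of $\mathbf z_{\mathbb C}$ has leakage at least $I(\mathbf s_{\mathbb P};\mathbf s_{\mathbb C})$. Every pair model that reproduces the law of $(\mathbf u,\mathbf u')$ has exactly this leakage.*

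## 3 COMPARISON WITH EARLIER PROOFS

### 3.1 Single Observations

Our proof of Theorem 1 uses the same maps as the source paper. After passing to Gaussian coordinates, the source paper removes $d-2$ components by an independence argument, identifies a jointly Gaussian pair and its correlation $\rho$, and quotes the formula $-\frac12\log(1-\rho^2)$. That formula is usually derived from Gaussian entropies in dimensions one and two.

We replace these three steps by one affine change of variables in (1). Fixing the private block shrinks the volume of the public block by $\cos\theta$, and the other terms cancel because the prior is preserved. The idea is related to the textbook calculation for additive noise channels (Cover & Thomas, 2006, Chapter 9), but here neither entropy has to be evaluated.

The original proof is already short, so the saving at full strength is modest, and we have not found a smooth construction simpler than the rotation. Theorem 1′ simplifies the construction too, at the price of smoothness. It is a continuous one-time pad (cf. Shannon, 1949) whose key covers only a fraction $\cos\theta$ of the circle.

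### 3.2 Pairs

We use two known ideas. The first is that matching the pair distribution transfers almost sure identities from the model to the data (Locatello et al., 2020; von Kügelgen et al., 2021). The second is that a common function of conditionally independent views depends only on the conditioning variable; see Karakasis & Sidiropoulos (2023, Theorem 1) and Santoso et al. (2026, Appendix A.5). We reprove both.

Since the data and the model play symmetric roles, the same argument also supplies the inverse of $f$. No conditional supports or derivatives are computed, and dependent factors need no separate treatment.

## 4 CONCLUSION

The unsupervised leakage formula follows because variables with the same law have the same expectations. The guarantee for pairs follows because pairs with the same law obey the same identities and conditional independences. As in the source paper, these results assume exact distribution matching and do not cover models that fit the data only approximately.

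## REFERENCES

Anonymous. When disentanglement is not enough: Identifiability and semantic privacy in learned communications. Under review at ICLR 2027, 2026.

Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

Luigi Gresele, Julius von Kügelgen, Vincent Stimper, Bernhard Schölkopf, and Michel Besserve. Independent mechanism analysis, a new concept? In *NeurIPS*, 2021. arXiv:2106.05200.

Aapo Hyvärinen and Petteri Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3):429–439, 1999.

Paris A. Karakasis and Nicholas D. Sidiropoulos. Revisiting deep generalized canonical correlation analysis, 2023. arXiv:2312.13455.

Michael Kleinman, Alessandro Achille, Stefano Soatto, and Jonathan C. Kao. Gács-Körner common information variational autoencoder. In *NeurIPS*, 2023. arXiv:2205.12239.

Francesco Locatello, Stefan Bauer, Mario Lucic, Gunnar Rätsch, Sylvain Gelly, Bernhard Schölkopf, and Olivier Bachem. Challenging common assumptions in the unsupervised learning of disentangled representations. In *ICML*, 2019. arXiv:1811.12359.

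Francesco Locatello, Ben Poole, Gunnar Rätsch, Bernhard Schölkopf, Olivier Bachem, and Michael Tschannen. Weakly-supervised disentanglement without compromises. In *ICML*, 2020. arXiv:2002.02886.

Qi Lyu, Xiao Fu, Weiran Wang, and Songtao Lu. Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective. In *ICLR*, 2022. arXiv:2106.07115.

K. P. Santoso, N. Z. Fadil, F. P. Harsanti, R. V. H. Ginardi, and G. N. Iyer. Isotropic yet undecodable: The sequential content-sufficiency gap in latent-predictive text representations, 2026. arXiv:2610.07906.

Claude E. Shannon. Communication theory of secrecy systems. *The Bell System Technical Journal*, 28(4):656–715, 1949.

Julius von Kügelgen, Yash Sharma, Luigi Gresele, Wieland Brendel, Bernhard Schölkopf, Michel Besserve, and Francesco Locatello. Self-supervised learning with data augmentations provably isolates content from style. In *NeurIPS*, 2021. arXiv:2106.04619.

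Stefan Wolf and Jürg Wullschleger. Zero-error information and applications in cryptography. In *IEEE Information Theory Workshop*, 2004.

## A APPENDIX

### A.1 PROOFS

Let $F_i$ be the distribution function of $s_i$, and $\Phi$ that of $\mathcal N(0,1)$.

**Proof of Theorem 1.** Let $G$ apply $G_i=\Phi^{-1}\circ F_i$ to component $i$. Each $G_i$ is smooth with positive derivative and has range $\mathbb R$. So $G:\mathbb S\to\mathbb R^d$ is a diffeomorphism, and $\mathbf w=G(\mathbf s)$ is standard Gaussian. Let $\mathbf v=R_\theta\mathbf w$, where

$$v_1=w_1\cos\theta-w_d\sin\theta,\qquad v_d=w_1\sin\theta+w_d\cos\theta,$$

and the other components are unchanged. The smooth bijection $\hat g_\theta=g^*\circ G^{-1}\circ R_\theta^{-1}\circ G$ has latent layer $\mathbf z^\theta=G^{-1}(\mathbf v)$.

Rotations preserve length and volume, so $\mathbf v\overset d=\mathbf w$ and hence $\mathbf z^\theta\overset d=\mathbf s$. Since $\hat g_\theta(\mathbf z^\theta)=\mathbf u$, this gives admissibility and part 1. At $\theta=\pi/2$ we have $z^\theta_d=G_d^{-1}(G_1(s_1))$, which is part 3.

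For part 2, let $\varphi$ be the common density of $\mathbf w_{\mathbb C}$ and $\mathbf v_{\mathbb C}$. Given $\mathbf w_{\mathbb P}$, the vector $\mathbf w_{\mathbb C}$ still has density $\varphi$, and $\mathbf w_{\mathbb C}\mapsto\mathbf v_{\mathbb C}$ is affine with determinant $\cos\theta$. Thus $p(\mathbf v_{\mathbb C}\mid\mathbf w_{\mathbb P})=\varphi(\mathbf w_{\mathbb C})/\cos\theta$, and

$$I(\mathbf s_{\mathbb P};\mathbf z^\theta_{\mathbb C})=I(\mathbf w_{\mathbb P};\mathbf v_{\mathbb C})=\mathbb E\log\frac{\varphi(\mathbf w_{\mathbb C})}{\varphi(\mathbf v_{\mathbb C})\cos\theta}=-\log\cos\theta.\tag{2}$$

The two $\log\varphi$ terms cancel because they have the same law and, being quadratic in a Gaussian vector, are integrable. ∎

**Proof of Theorem 1′.** Recoding by the $F_i$, which are invertible up to null sets, we may assume that $\mathbf s$ is uniform on $[0,1)^d$. Put

$$z_1=s_d,\qquad z_d=(s_1+s_d\cos\theta)\bmod 1,\tag{3}$$

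and leave the other components unchanged. This is a cyclic shift of $s_1$ for each fixed $s_d$, followed by a swap. It is therefore a bijection that preserves the uniform law, and its inverse followed by $g^*$ is the decoder.

For $\theta<\pi/2$ and given $\mathbf s_{\mathbb P}$, the block $\mathbf z_{\mathbb C}$ is uniform on a set of volume $\cos\theta$. The ratio in (1) is then the constant $1/\cos\theta$. At $\theta=\pi/2$ we have $z_d=s_1$. ∎

**Proof of Theorem 2 and Proposition 1.** The vectors $\mathbf s,\mathbf z$ are fixed functions of $\mathbf u$. Let $\mathbf s',\mathbf z'$ be the same functions of $\mathbf u'$. Each of the following is then a property of the law of $(\mathbf u,\mathbf u')$ alone:

- (a) $\mathbf s_{\mathbb C}=\mathbf s'_{\mathbb C}$ almost surely, and $\mathbf u,\mathbf u'$ are independent given $\mathbf s_{\mathbb C}$.
- (b) $\mathbf z_{\mathbb C}=\mathbf z'_{\mathbb C}$ almost surely, and $\mathbf u,\mathbf u'$ are independent given $\mathbf z_{\mathbb C}$.

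The data satisfy (a) and the model satisfies (b), so their common law satisfies both.

Given $\mathbf s_{\mathbb C}$, the vectors $\mathbf z_{\mathbb C}$ and $\mathbf z'_{\mathbb C}$ are independent by (a) and equal by (b). A random vector independent of itself is almost surely constant, since each of its events has probability $q=q^2$. Hence $\mathbf z_{\mathbb C}=f(\mathbf s_{\mathbb C})$ almost surely, where $f$ is the mean of this degenerate conditional law and so is measurable. Exchanging (a) and (b) gives $\mathbf s_{\mathbb C}=k(\mathbf z_{\mathbb C})$ almost surely, with $k$ measurable.

Thus $k\circ f$ is the identity on a set of probability one, and the two public blocks are invertible recodings of each other. It follows that

$$I(\mathbf s_{\mathbb P};\mathbf z_{\mathbb C})=I(\mathbf s_{\mathbb P};\mathbf s_{\mathbb C}),\qquad I(\mathbf s_{\mathbb C};\mathbf z_{\mathbb P})=I(\mathbf z_{\mathbb C};\mathbf z_{\mathbb P}).\tag{4}$$

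For factorised priors both right-hand sides vanish. This proves Theorem 2 apart from its last sentence, which is checked in Appendix A.2.

The first identity in (4) is also the equality in Proposition 1. The lower bound there is the data processing inequality $I(\mathbf x;h(\mathbf y))\le I(\mathbf x;\mathbf y)$, valid for every measurable $h$. ∎

### A.2 REGULARITY DETAILS

**Injectivity everywhere in Theorem 2.** For an admissible pair model, let $\sigma(a,t)$ be the public block of $(g^*)^{-1}(\hat g(a,t))$. This function is continuous. By (a), $\sigma(a,t)=\sigma(a',t)$ almost surely under a product law with full support on $\hat{\mathcal Z}_{\mathbb P}\times\hat{\mathcal Z}_{\mathbb P}\times\hat{\mathcal Z}_{\mathbb C}$, so the equality holds everywhere. We may therefore take $k(t)=\sigma(a,t)$, and then $\mathbf s_{\mathbb C}=k(\mathbf z_{\mathbb C})$ at every point of $\mathbb U$.

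Fix a private value $a_0$. On the null set of $c$ where $k(f(c))=c$ fails, redefine $f(c)$ as the public block of $\hat g^{-1}(g^*(a_0,c))$. Now $k\circ f$ is the identity everywhere, so $f$ is injective. If $\hat g^{-1}$ is continuous too, the first argument with the roles exchanged gives a choice of $f$ with $\mathbf z_{\mathbb C}=f(\mathbf s_{\mathbb C})$ at every point.

**The conventions of Subsection 2.1 are necessary.** This paragraph is not used in the proofs. Take $d=2$, let $g^*$ be the identity, and consider any admissible $C^r$ decoder satisfying parts 1 and 3 of Theorem 1. Its first component is $s_1=\psi(z_2)$, where $\psi$ is a $C^r$ bijection of intervals and hence is monotone. Since $\psi$ carries $p_2$ to $p_1$, the function $F_1\circ\psi$ equals $F_2$ or $1-F_2$. Differentiating gives

$$p_2(t)=\pm\,p_1(\psi(t))\,\psi'(t),$$

with a fixed sign. If $p_1$ is uniform, this forces $p_2$ to be $C^{r-1}$. If $p_2$ is uniform, it forces $p_1$ to be positive throughout its interval. So neither convention can be dropped, whatever construction is used.
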